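# Decomposable Plausibility Measures and Upper Probabilities: Dimension versus Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of probability measures becomes an algebraic plausibility measure when each event is assigned the vector of all its probabilities. It is shown how far this vector can be shortened. Suppose that a set of probability measures on $N$ worlds is replaced by $d\le N/2$ totally ordered plausibility measures, each with a monotone addition, and that upper probabilities are read off by an order-preserving map. The best worst-case approximation factor is then $\min(N^{1/2},N^{3/4}/d^{1/2})$, up to logarithmic factors. If the addition is monotone but may mix the coordinates, $N/2$ coordinates still lose a factor of at least $N^{1/6}$ in the worst case, again up to logarithmic factors.

## 1 INTRODUCTION

Halpern [2000, 2001] extends Bayesian networks to *algebraic* plausibility measures, those that come with analogues of addition and multiplication. One of his main examples is a set $\mathcal P$ of probability measures. The usual summaries of $\mathcal P$, its lower and upper probabilities, have no addition. Halpern therefore uses the measure $\mathrm{Pl}_{\mathcal P}$, which assigns to an event $U$ the vector $(\mu(U))_{\mu\in\mathcal P}$. This measure is algebraic, but each of its values has as many coordinates as $\mathcal P$ has members.

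It is natural to ask, "How many coordinates are really needed, if we are content to approximate the upper probability?" With $N$ worlds, $N$ coordinates suffice for an exact answer, since they can record the event itself. I study what happens with fewer, assuming throughout that addition is monotone, as it is in all of Halpern's algebraic examples.

The main result concerns Halpern's construction applied to any $d\le N/2$ totally ordered measures with monotone addition. These may be probability measures, possibility measures, or ranking functions, among others, and they need not belong to $\mathcal P$. Up to logarithmic factors, the best approximation factor that can be guaranteed is

$$\varphi(N,d)=\min\bigl(N^{1/2},\;N^{3/4}d^{-1/2}\bigr).$$

Thus $\sqrt N$ coordinates do essentially no better than one, and $N/2$ coordinates still lose about $N^{1/4}$, although $N$ coordinates lose nothing.

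A polynomial loss cannot be avoided by inventing a different addition. For arbitrary monotone additions on vectors with $d\le N/2$ coordinates, ordered pointwise, I prove a lower bound of

$$\psi(N,d)=\min\bigl(N^{1/2}d^{-1/4},\;N^{2/3}d^{-1/2}\bigr),$$

again up to logarithmic factors. I do not know whether this second bound is tight.

The closest earlier work concerns *XOS valuations*, which are maxima of nonnegative additive functions and so include upper probabilities. The ellipsoid technique of Goemans, Harvey, Iwata, and Mirrokni [2009] approximates such a function within $\sqrt N$ using one additive function [Badanidiyuru et al. 2012; Balcan et al. 2012]. This gives the upper bound for $d=1$. The latter two papers also prove lower bounds using families of sets with small intersections, an idea that I borrow. Their bounds concern the information needed to describe or learn the function. Here the map that reads off upper probabilities may be arbitrarily complicated, so those bounds do not apply. Indeed, my hard examples have descriptions of size polynomial in $N$. The other ingredients are group testing, for the upper bound, and arguments about several orderings of one set, in the spirit of Dushnik [1950], for the lower bounds.

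Section 2 gives the definitions and disposes of lower probabilities. Section 3 proves the upper bound, and Section 4 the matching lower bound. Section 5 treats arbitrary monotone additions. Section 6 shows that a weaker bound holds even for sets of measures compatible with a Bayesian network that has no edges. Section 7 concludes.

## 2 DIMENSION AND DISTORTION

Let $W$ be a set of $N$ worlds, all of whose subsets are events. I assume that $N$ is sufficiently large and write $L=\log_2N$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a nonempty set $\mathcal P$ of probability measures on $W$, let $\mathcal P^*(U)=\sup_{\mu\in\mathcal P}\mu(U)$ and $\mathcal P_*(U)=\inf_{\mu\in\mathcal P}\mu(U)$. I often write $w$ for $\{w\}$.

A *plausibility measure* Pl maps events to a partially ordered set in such a way that $U\subseteq V$ implies $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$. It is *decomposable* if it satisfies the following condition (cf. [Friedman and Halpern 1995]).

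Dec. If $U\cap U'=V\cap V'=\emptyset$, $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$, and $\mathrm{Pl}(U')\le\mathrm{Pl}(V')$, then $\mathrm{Pl}(U\cup U')\le\mathrm{Pl}(V\cup V')$.

Equivalently, there is an operation $\oplus$ with $\mathrm{Pl}(U\cup U')=\mathrm{Pl}(U)\oplus\mathrm{Pl}(U')$ for disjoint events (Halpern's Alg1), and $\oplus$ is monotone on the pairs that arise in this way. The lower bounds use nothing about conditioning or multiplication.

**Definition 2.1:** Pl has *dimension at most $d$* if there are real-valued functions $\mathrm{Pl}_1,\ldots,\mathrm{Pl}_d$ such that $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$ iff $\mathrm{Pl}_j(U)\le\mathrm{Pl}_j(V)$ for all $j$. It is *linear* if its range is totally ordered. ∎

This is the order dimension of Dushnik and Miller [1941]. Probability measures, possibility measures, and ranking functions are linear and decomposable. Given a set $\mathcal Q$ of linear decomposable measures, let $\mathrm{Pl}_{\mathcal Q}(U)$ be the vector of their values on $U$, with vectors ordered pointwise. Then $\mathrm{Pl}_{\mathcal Q}$ is decomposable and has dimension at most $|\mathcal Q|$. For a general decomposable measure, the individual coordinates $\mathrm{Pl}_j$ need not be decomposable.

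**Definition 2.2:** The *distortion* of Pl with respect to $\mathcal P$ is the least $\alpha\ge1$ such that $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$ implies $\mathcal P^*(U)\le\alpha\,\mathcal P^*(V)$. It is infinite if there is no such $\alpha$. ∎

The distortion is at most $\alpha$ iff some order-preserving map $F$ on the range of Pl satisfies
$$\mathcal P^*(V)\le F(\mathrm{Pl}(V))\le\alpha\,\mathcal P^*(V)\quad\text{for all }V.$$
One direction is immediate. For the other, take $F(x)=\max\{\mathcal P^*(U):\mathrm{Pl}(U)\le x\}$.

Some assumption like the monotonicity of $\oplus$ is needed for the question to have content. By breaking ties, we can turn $\mathcal P^*$ into a one-to-one real-valued plausibility measure with distortion 1. That measure satisfies Alg1, but only because each value encodes an entire event.

Given a measure of dimension at most $d$, let *order $j$* list the worlds by nonincreasing value of $\mathrm{Pl}_j$, with ties broken arbitrarily. For $\mathrm{Pl}_{\mathcal Q}$, the coordinates are taken to be the members of $\mathcal Q$. The lower bounds depend on the measure only through these $d$ orders and the following lemma.

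**Lemma 2.3:**

(a) *Let $\mathcal Q$ consist of $d$ linear decomposable measures. If $|U\cap I|\le|V\cap I|$ for every initial segment $I$ of each of the $d$ orders, then $\mathrm{Pl}_{\mathcal Q}(U)\le\mathrm{Pl}_{\mathcal Q}(V)$.*

(b) *Let* Pl *be decomposable, of dimension at most $d$. Suppose that the sets $V_w$, $w\in U$, are pairwise disjoint, and that for every $j$ the set $V_w$ contains a world preceding $w$ in order $j$. Then $\mathrm{Pl}(U)\le\mathrm{Pl}(\bigcup_{w\in U}V_w)$.*

**Proof:** For (a), fix $j$. For each $i\le|U|$, the $i$th element of $V$ in order $j$ comes no later than the $i$th element of $U$. Apply Dec repeatedly to the $j$th member of $\mathcal Q$, and then add the remaining elements of $V$.

For (b), each $\mathrm{Pl}_j$ is monotone under inclusion, so $\mathrm{Pl}_j(w)\le\mathrm{Pl}_j(V_w)$ for all $j$. Thus $\mathrm{Pl}(w)\le\mathrm{Pl}(V_w)$, and the claim follows by repeated use of Dec. ∎

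I focus on upper probabilities because lower probabilities allow almost no saving, whatever the approximation factor.

**Proposition 2.4:** *There is a set $\mathcal P$ such that, for every decomposable* Pl *of dimension less than $N-2\lceil L\rceil$, there are events with $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$ and $\mathcal P_*(U)>0=\mathcal P_*(V)$.*

**Proof:** Partition $W$ into $A$ and $B$, with $|B|=2\lceil L\rceil$. Since $B$ has at least $N$ subsets of size $|B|/2$, we can assign distinct such subsets $Z_a$ to the worlds $a\in A$. Let $\mathcal P$ consist of the uniform measures $\mu_a$ on the sets $\{a\}\cup(B-Z_a)$.

There are fewer than $|A|$ orders, so some $a\in A$ is not the first element of $A$ in any of them. Hence $\mathrm{Pl}(a)\le\mathrm{Pl}(A-a)$. Let $U=\{a\}\cup Z_a$ and $V=(A-a)\cup Z_a$. By Dec, $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$. The event $U$ meets the support of every measure in $\mathcal P$, while $\mu_a(V)=0$. ∎

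## 3 SHORTENING THE VECTOR

I begin with the known result for one coordinate [Badanidiyuru et al. 2012; Balcan et al. 2012], including a short proof for completeness.

**Proposition 3.1:** *For every $\mathcal P$, some probability measure has distortion at most $\sqrt N$.*

**Proof:** Worlds of upper probability 0 can be given probability 0 and ignored. Let $a$ maximize $\sum_w\log a_w$ over the closed convex hull of the vectors $(\nu(w)^2)_w$, $\nu\in\mathcal P$. All coordinates of $a$ are positive. Differentiating in the direction of the vector for $\nu$ gives $\sum_w\nu(w)^2/a_w\le N$.

Write $a(U)=\sum_{w\in U}a_w$. By Cauchy–Schwarz, $\nu(U)^2\le Na(U)$. Since also $\sum_{w\in U}\nu(w)^2\le\mathcal P^*(U)^2$ for all $\nu\in\mathcal P$, we get
$$a(U)\le\mathcal P^*(U)^2\le Na(U).$$
Now normalize $a$. ∎

To do better, I use *tests*. A test is a set $T$ of worlds, and it *separates $U$ from $V$* if it meets $U$ and misses $V$. The uniform measure on such a $T$ rules out $\mathrm{Pl}_{\mathcal Q}(U)\le\mathrm{Pl}_{\mathcal Q}(V)$. The next lemma is standard in group testing (see [De Bonis, Gąsieniec, and Vaccaro 2005; Indyk, Ngo, and Rudra 2010]).

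**Lemma 3.2:** *Let $B\subseteq W$, and let $1\le\ell\le k$ be integers. There is a family of $O(k^2L/\ell)$ tests contained in $B$ such that, for all disjoint $X,Y\subseteq B$ with $|X|\ge\ell$ and $|Y|\le k$, some test separates $X$ from $Y$.*

**Proof:** It suffices to treat $|X|=\ell$, which leaves at most $(N+1)^{2k}$ pairs. Put each world of $B$ in a test independently with probability $1/(k+\ell)$. The test contains exactly one world of $X$ and none of $Y$ with probability at least $\ell/(2ek)$. Take $O(k^2L/\ell)$ independent tests and apply a union bound. ∎

**Theorem 3.3:** *For every $\mathcal P$ and every $1\le d\le N$, there is a set $\mathcal Q$ of at most $d$ probability measures such that $\mathrm{Pl}_{\mathcal Q}$ has distortion $O(L^2\varphi(N,d))$.*

**Proof:** Let $\beta$ be a power of 2 with $2\le\beta\le\sqrt N/L$. I construct $O(L^2N^{3/2}/\beta^2)$ measures with distortion $O(\beta L)$.

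This suffices. Take $\beta$ to be the least power of 2 above $CLN^{3/4}d^{-1/2}$, for a large constant $C$. If $\beta\le\sqrt N/L$, the construction uses at most $d$ measures. Otherwise, use Proposition 3.1. In both cases the distortion is $O(\min(\sqrt N,\beta L))=O(L^2\varphi(N,d))$.

*The construction.* List the worlds by nonincreasing upper probability, and let $\mu_0$ give the $i$th world probability proportional to $2^{-i}$. Each world outweighs all later ones together, so
$$\mu_0(U)\le\mu_0(V)\ \text{ implies }\ \mathcal P^*(V)\ge\mathcal P^*(u)\text{ for all }u\in U.\tag{1}$$

For $\eta\in\{2^i:i\in\mathbb Z\}$, let $W_\eta=\{w:\eta\le\mathcal P^*(w)<N\eta\}$. A world lies in at most $L+1$ of these sets, so $\sum_\eta|W_\eta|=O(NL)$.

Let $\sigma$ be a power of 2 with $\beta\le\sigma\le N$. An *$(\eta,\sigma)$-block* is a set of $\sigma$ worlds of $W_\eta$, each of which has probability at least $\eta$ under one and the same member of $\mathcal P$. For each pair $(\eta,\sigma)$ for which blocks exist, fix a maximal family of disjoint blocks, with union $R$, and choose tests as follows.

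- If $\sigma\le\sqrt N$, apply Lemma 3.2 to each block of the family, with $k=\sigma/\beta$ and $\ell=1$. This gives $O(L|W_\eta|\sigma/\beta^2)$ tests.
- If $\sigma>\sqrt N$, apply Lemma 3.2 to $R$, with $k=|R|/\beta$ and $\ell=\min(k,\sigma/2)$. This gives $O\bigl(L|W_\eta|(1/\beta+N/(\beta^2\sigma))\bigr)$ tests.

Summing over $\sigma$ gives $O\bigl(L|W_\eta|(\sqrt N/\beta^2+L/\beta)\bigr)$ tests. Since $L/\beta\le\sqrt N/\beta^2$, summing over $\eta$ gives $O(L^2N^{3/2}/\beta^2)$. Let $\mathcal Q$ consist of $\mu_0$ and the uniform measures on the nonempty tests.

*The distortion.* Suppose that $\mathrm{Pl}_{\mathcal Q}(U)\le\mathrm{Pl}_{\mathcal Q}(V)$ and $\mathcal P^*(U)>0$. Choose $\nu\in\mathcal P$ with $\nu(U)\ge\mathcal P^*(U)/2$, and list $U$ as $u_1,u_2,\ldots$ by nonincreasing $\nu$-probability. Let $m$ maximize $m\,\nu(u_m)$, let $X=\{u_1,\ldots,u_m\}$, and let $\eta$ be the power of 2 with $\eta\le\nu(u_m)<2\eta$. Then $\nu(u_i)\le2m\eta/i$ for all $i$, so $\mathcal P^*(U)=O(Lm\eta)$. It remains to show that $\mathcal P^*(V)\ge m\eta/(4\beta)$.

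This follows from (1) if $m<2\beta$, or if some $u\in X$ has $\mathcal P^*(u)\ge N\eta$. So assume that $m\ge2\beta$ and $X\subseteq W_\eta$. Let $\sigma$ be the power of 2 with $2\sigma\le m<4\sigma$; then $\sigma\ge\beta$. Every $\sigma$-element subset of $X$ is an $(\eta,\sigma)$-block. By maximality, $|X-R|<\sigma$, so $|X\cap R|>\sigma$.

Suppose that $\mathcal P^*(V)<\eta\sigma/\beta$. Then $V$ contains fewer than $\sigma/\beta$ worlds of $X$, and fewer than $\sigma/\beta$ worlds of each block. Hence $|V\cap R|<|R|/\beta$, and $(X\cap R)-V$ has more than $\sigma/2$ elements. If $\sigma\le\sqrt N$, a test for a block containing one of these elements separates $U$ from $V$. If $\sigma>\sqrt N$, a test for $R$ does so. Either case contradicts $\mathrm{Pl}_{\mathcal Q}(U)\le\mathrm{Pl}_{\mathcal Q}(V)$. Thus $\mathcal P^*(V)\ge\eta\sigma/\beta>m\eta/(4\beta)$. ∎

A bound on distortion depends on only finitely many strict inequalities $\mu(U)>\mu(V)$, so the measures in $\mathcal Q$ can be perturbed to be strictly positive. Conditioning coordinate by coordinate then makes $\mathrm{Pl}_{\mathcal Q}$ algebraic in Halpern's full sense. The approximation guarantee, however, is for unconditional upper probabilities.

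## 4 THE MATCHING LOWER BOUND

The hard set $\mathcal P$ consists of the uniform measures on the members of a random family $\mathcal S$ of sets. The event $U$ is a large part of one member of $\mathcal S$. The event $V$ must dominate $U$ in every order while meeting every member of $\mathcal S$ in few worlds. A sparse random set takes care of the long initial segments, and the short ones are handled by adding near predecessors of the worlds in $U$.

The difficulty is that the orders are chosen after $\mathcal S$, so these predecessors might be concentrated in another member of $\mathcal S$. Lemma 4.2 shows that they cannot be for every choice of $U$.

I use the following Chernoff bounds for a sum $Y$ of independent $[0,1]$-valued variables with mean $m$:
$$\Pr(Y\le m/2)\le e^{-m/8},\qquad\Pr(Y\ge2m)\le e^{-m/3},\qquad\Pr(Y\ge y)\le2^{-y}\ \text{ for }y\ge6m.\tag{2}$$
A *$p$-random set* contains each world independently with probability $p$. Given a graph on $W$, let $\Gamma(S)$ be the set of worlds with a neighbor in $S$.

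**Definition 4.1:** A *$p$-challenge* is a triple $(H,\Delta,\mathcal A)$, where $H$ is a simple undirected graph on $W$, $\Delta>0$ bounds its degrees, and $\mathcal A$ is a family of sets that contains a $p$-random set with probability at least $49/50$. ∎

**Lemma 4.2:** *Let $N^{1/3}\le t\le N^{1/2}$ and $p=t/N$. Given at most $2^{N^3/2}$ $p$-challenges, there is a family $\mathcal S$ of at most $N^3$ sets, each of size between $t/2$ and $2t$, with the following property. For each of the challenges $(H,\Delta,\mathcal A)$, some $S\in\mathcal S\cap\mathcal A$ satisfies*
$$|\Gamma(S)\cap S'|\le4\Delta L\quad\text{for all }S'\in\mathcal S.$$

**Proof:** Let $M=N^3$, and let $S_1,\ldots,S_M$ be independent $p$-random sets. By (2), they all have the required size with probability $1-o(1)$.

Fix a challenge. Let $e(S,S')$ count the adjacent pairs in $S\times S'$. This number is symmetric in $S$ and $S'$, and is at least $|\Gamma(S)\cap S'|$.

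Call an index $i$ *defective* if $S_i\notin\mathcal A$ or $e(S_i,S_i)>4\Delta L$. The mean of $e(S_i,S_i)$ is at most $N\Delta p^2\le\Delta$. So $i$ is defective with probability at most $1/50+1/(4L)$.

Say that distinct indices $i,i'$ *clash* if $|S_i|,|S_{i'}|\le2t$ and $e(S_i,S_{i'})>4\Delta L$. For fixed $S_{i'}$ of size at most $2t$, the variable $e(S_i,S_{i'})/\Delta$ is a sum of independent $[0,1]$-valued variables with mean at most $2tp\le2$. By (2), the probability of a clash, given $S_{i'}$, is at most $N^{-4}$.

Call the challenge *unmet* if every index is defective or clashes with another. In that case, consider the graph of clashes. In each component with at least two vertices, two-color a spanning tree and select the smaller color class. This gives a set $J$ of at most $M/2$ indices such that every index outside $J$ is defective or clashes with an index in $J$.

For fixed $J$, condition on the sets $S_i$ with $i\in J$. The events just described, one for each index outside $J$, are then independent. Each has probability at most $1/50+1/(4L)+MN^{-4}\le1/16$. Summing over $J$, the challenge is unmet with probability at most $2^M16^{-M/2}=2^{-M}$.

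By a union bound, there is an outcome in which all sizes are as required and no challenge is unmet. For each challenge, an index that is not defective and has no clash supplies $S$. ∎

**Theorem 4.3:** *For each $\epsilon\in(0,1)$ and all sufficiently large $N$, there is a set $\mathcal P$ of at most $N^3$ probability measures with the following property. For every set $\mathcal Q$ of $d$ linear decomposable measures, $1\le d\le N$, there are events $U,V$ such that*
$$\mathrm{Pl}_{\mathcal Q}(U)\le\mathrm{Pl}_{\mathcal Q}(V),\qquad\mathcal P^*(U)\ge1-\frac dN-\epsilon,\qquad\mathcal P^*(V)=O\!\left(\frac{L}{\epsilon\,\varphi(N,d)}\right).$$

**Proof:** Let $t=\sqrt N$ and $p=t/N$. I associate a $p$-challenge with each sequence of $d\le N$ orders of $W$. There are at most $N(N!)^N\le2^{N^3/2}$ such sequences.

*The challenge.* Write $\varphi=\varphi(N,d)$, so that $N^{1/4}\le\varphi\le t$ and $d\varphi^2\le Nt$. Set
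$$q=L/\varphi,\qquad h=\lceil24\varphi\rceil,\qquad r=50t/(\epsilon\varphi).$$
Then $12p\le q\le1$.

For each order, form the list of its first $h$ worlds. Delete from all lists the worlds that occur in more than $r$ of them. At most $dh/r\le\epsilon N/2$ worlds are deleted. Let $H$ join two worlds if they are consecutive in one of the shortened lists, and let $\Delta=2r$.

Let $W^+$ consist of the worlds that were not deleted and are not first in any shortened list. Then $|W^+|\ge N-d-\epsilon N/2$. Let $\mathcal A$ consist of the sets $S$ such that

(i) $|S\cap W^+|\ge(1-d/N-\epsilon)|S|$, and

(ii) $|S\cap I|\le q|I|/2$ for every initial segment $I$ of one of the orders with $|I|\ge h$.

For a $p$-random set, Chebyshev's inequality shows that $|S|$ and $|S\cap W^+|$ are both within $\epsilon t/4$ of their means with probability $1-o(1)$, and this implies (i). By (2), each of the at most $N^2$ conditions in (ii) fails with probability at most $2^{-qh/2}\le N^{-12}$. So $(H,\Delta,\mathcal A)$ is a $p$-challenge.

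Let $\mathcal S$ be given by Lemma 4.2, and let $\mathcal P$ consist of the uniform measures on its members.

*The events.* Given $\mathcal Q$, take the set $S$ that the lemma supplies for its orders, and let $U=S\cap W^+$. By (i), $\mathcal P^*(U)\ge1-d/N-\epsilon$.

Next choose $V_0$ so that $|V_0\cap I|\ge q|I|/2$ for every segment $I$ in (ii), and $|V_0\cap S'|\le12qt+4L$ for every $S'\in\mathcal S$. Such a set exists: by (2), a $q$-random set fails with probability at most $N^2e^{-3L}+N^3N^{-4}<1$. Let $V=V_0\cup\Gamma(S)$. For every $S'\in\mathcal S$,
$$|V\cap S'|\le12qt+4L+8rL=O\bigl(Lt/(\epsilon\varphi)\bigr).$$
Since $|S'|\ge t/2$, this gives the bound on $\mathcal P^*(V)$.

Finally, let $I$ be an initial segment of order $j$. If $|I|\ge h$, then $|U\cap I|\le q|I|/2\le|V\cap I|$. If $|I|<h$, every world of $U\cap I$ belongs to the $j$th shortened list and has an immediate predecessor there. These predecessors are distinct and lie in $\Gamma(S)\cap I$. So again $|U\cap I|\le|V\cap I|$. By Lemma 2.3(a), $\mathrm{Pl}_{\mathcal Q}(U)\le\mathrm{Pl}_{\mathcal Q}(V)$. ∎

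Taking $\epsilon=1/4$ and using Theorem 3.3 gives the main result.

**Corollary 4.4:** *For $1\le d\le N/2$, the least distortion attainable by $\mathrm{Pl}_{\mathcal Q}$ with at most $d$ linear decomposable measures, in the worst case over $\mathcal P$, is $\Omega(\varphi(N,d)/L)$ and $O(L^2\varphi(N,d))$. The upper bound needs only probability measures.*

Theorem 4.3 also rules out good additive approximations. If $d\le\epsilon N$, then $\mathrm{Pl}_{\mathcal Q}$ judges some event of upper probability at least $1-2\epsilon$ to be no more plausible than an event whose upper probability tends to 0 with $N$.

## 5 ARBITRARY MONOTONE ADDITION

If $\oplus$ mixes coordinates, Lemma 2.3(a) is no longer available. We must use Lemma 2.3(b) and give each world of $U$ a dominating set of its own. To divide the random part of $V$ among the worlds of $U$, I delete overused worlds at every scale.

**Theorem 5.1:** *For $1\le d\le N/2$, there is a set $\mathcal P$ of at most $N^3$ probability measures with respect to which every decomposable measure of dimension at most $d$ has distortion $\Omega(\psi(N,d)/L^3)$. In particular, the distortion is $\Omega(N^{1/6}/L^3)$.*

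**Proof:** Write $\psi=\psi(N,d)$, and set
$$t=\frac N{\psi\sqrt d}=\max(N^{1/2}d^{-1/4},N^{1/3}),\qquad p=t/N,\qquad\Delta=8Lt/\psi.$$
If $d\le N^{2/3}$ then $t=\psi$, and otherwise $t^3=N$. In both cases,
$$N^{1/6}\le\psi\le t,\qquad d\psi^2\le Nt,\qquad p\Delta\le p\Delta^2\le64L^2N^{-1/3}.\tag{3}$$
Again I associate a $p$-challenge with each sequence of $d$ orders.

*The scales.* Let $\rho_0$ be the least power of 2 that is at least $N$, let $\rho_i=\rho_0/2^i$, and let $s$ be the least index with $\rho_s\le\psi$. Then $s+1\le L$. Put $r_i=4Ld\rho_i/N\le2L\rho_i$.

Start with $W_0=W$. For $i=0,\ldots,s$, let $T_{j,i}$ consist of the first $\rho_i$ worlds of $W_i$ in order $j$, or of all of $W_i$ if there are fewer. Let $W_{i+1}$ consist of the worlds of $W_i$ that lie in at most $r_i$ of the sets $T_{1,i},\ldots,T_{d,i}$. Each step removes at most $N/(4L)$ worlds, so $|W_{s+1}|\ge3N/4$.

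List $T_{j,s}\cap W_{s+1}$ in order $j$, and let $H$ join worlds that are consecutive in one of these lists. By (3), its degrees are at most $2r_s\le\Delta$. Let $W^+$ be $W_{s+1}$ with the first world of each list removed. Then $|W^+|\ge N/4$.

For $w\in W^+$, the *level* of $(w,j)$ is the largest $i\le s$ such that $w\in T_{j,i}$. It exists because $T_{j,0}=W$. There are two cases.

- If the level is $s$, then $\Gamma(w)$ contains a world preceding $w$ in order $j$.
- If the level is $i<s$, put $T(w,j)=T_{j,i+1}$. Since $w\in W_{i+1}-T_{j,i+1}$, this set has exactly $\rho_i/2$ worlds. They all precede $w$ in order $j$, and so they all lie in $T_{j,i}$.

For $i<s$ and $v\in W_{i+1}$, let $E_i(v)$ be the union of those sets $T_{j,i}$ that contain $v$. Thus $w\in E_i(v)$ whenever $(w,j)$ has level $i$ and $v\in T(w,j)$. Moreover,
$$|E_i(v)|\le\min(N,r_i\rho_i)\le\sqrt{Nr_i\rho_i}=2\rho_i\sqrt{Ld}.\tag{4}$$

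*The challenge.* Call $w\in W^+$ *clean* for a set $S$ if $\Gamma(S-w)$ is disjoint from $\Gamma(w)$ and contains at most half of each set $T(w,j)$. Let $\mathcal A$ consist of the sets $S$ such that

(i) at least $t/8$ worlds of $S\cap W^+$ are clean for $S$, and

(ii) $|S\cap E_i(v)|\le14L\rho_i/\psi$ for all $i<s$ and $v\in W_{i+1}$.

Let $S$ be $p$-random. By (4), $|S\cap E_i(v)|$ has mean at most $2\sqrt L\rho_i/\psi$. Since $\rho_i>\psi$ for $i<s$, (2) and a union bound show that (ii) holds with probability $1-o(1)$.

For (i), fix $w\in W^+$. At most $\Delta^2$ worlds share a neighbor with $w$, so $\Gamma(S-w)$ meets $\Gamma(w)$ with probability at most $p\Delta^2$. Now let $T=T(w,j)$, where $(w,j)$ has level $i<s$. The number $|\Gamma(S-w)\cap T|$ is at most
$$Y=\sum_{w'\in S-w}|\Gamma(w')\cap T|.$$
This variable has mean at most $p\Delta|T|\le|T|/4$ and variance at most $p\Delta^2|T|$. By Chebyshev's inequality, $\Pr(Y>|T|/2)\le32p\Delta^2/\rho_i$.

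Since $w\in W_{i+1}$, at most $r_i\le2L\rho_i$ pairs $(w,j)$ have level $i$. So $w$ fails to be clean with probability at most $(1+64L^2)p\Delta^2$, which is $o(1)$ by (3). This event is independent of whether $w\in S$. The expected number of worlds of $S\cap W^+$ that are not clean is therefore $o(t)$. By Markov's inequality, there are at most $t/20$ of them with probability $1-o(1)$. By Chebyshev's inequality, $|S\cap W^+|\ge t/5$ with probability $1-o(1)$. Together these give (i).

Thus $(H,\Delta,\mathcal A)$ is a $p$-challenge. Apply Lemma 4.2 to all these challenges, and let $\mathcal P$ consist of the uniform measures on the members of $\mathcal S$.

*The events.* Given Pl, take the set $S$ supplied for its orders. Let $U$ consist of the clean worlds of $S\cap W^+$. By (i), $\mathcal P^*(U)\ge1/16$.

Let $q=168L^2/\psi$; by (3), $sq\le1$. Independently for each world $v\notin\Gamma(U)$, give $v$ at most one label from $\{0,\ldots,s-1\}$, each with probability $q$. If $v$ gets label $i$, belongs to $W_{i+1}$, and has $U\cap E_i(v)\ne\emptyset$, assign $v$ to a uniformly chosen member of $U\cap E_i(v)$.

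For $w\in U$, let $V_w$ consist of $\Gamma(w)$ and the worlds assigned to $w$. These sets are pairwise disjoint, because the worlds of $U$ are clean. Let $V$ be their union.

Fix $w\in U$ and $j$. The set $V_w$ certainly contains a world preceding $w$ in order $j$ if $(w,j)$ has level $s$, or if $\Gamma(w)$ meets $T(w,j)$. Otherwise, let $i<s$ be the level. Since $w$ is clean, at least $\rho_i/4$ worlds of $T(w,j)$ lie outside $\Gamma(U)$. By (ii), each is assigned to $w$ with probability at least $q\psi/(14L\rho_i)=12L/\rho_i$, independently of the others. The probability that none is assigned to $w$ is at most $e^{-3L}$. There are at most $N^2$ pairs $(w,j)$, so the hypothesis of Lemma 2.3(b) holds with probability at least $1-1/N$.

By (2), with probability at least $1-1/N$, every $S'\in\mathcal S$ contains at most $12tLq+4L$ labeled worlds. Fix an outcome with both properties. Then $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$, and for every $S'\in\mathcal S$,
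$$|V\cap S'|\le4\Delta L+12tLq+4L=O(L^3t/\psi).$$
Hence $\mathcal P^*(V)=O(L^3/\psi)$, while $\mathcal P^*(U)\ge1/16$. ∎

## 6 BAYESIAN NETWORKS

Now let the worlds be the settings of $n$ binary variables, so that $N=2^n$. The hard sets above were not built to satisfy any independencies, and one might hope that a sparse network guarantees short vectors. It does not, as long as all events are to be represented. The example below is an analogue of the problem of estimating the largest frequency in a data stream [Alon, Matias, and Szegedy 1999].

**Proposition 6.1:** *For every $d\ge1$, there is a set $\mathcal P$ of strictly positive product measures on $\{0,1\}^n$ with respect to which every decomposable measure of dimension at most $d$ has distortion $\Omega\bigl(\sqrt{2^n/(dn)}\bigr)$.*

**Proof:** Let $\gamma=\sqrt{N/(dn)}$. We may assume that $\gamma\ge4$, since distortion is at least 1. Choose a power $t$ of 2 with $n\gamma/2<t\le n\gamma$. View $W$ as a grid whose $t$ columns are the settings of the last $\log_2t$ variables, and whose $m=N/t\ge d\gamma$ rows are the settings of the other variables.

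For each row, let $\mathcal P$ contain the product measure under which the column variables are fair and each row variable differs from its value in that row with probability $1/(nN)$. Then $\mathcal P^*(E)$ is within $1/N$ of the largest fraction of a row that $E$ contains.

Given Pl, remove $k=\lfloor m/(2d)\rfloor\ge\gamma/4$ successive *layers* from each column. A layer consists of the first remaining world of the column in each of the $d$ orders. At least half of each column survives, so some row has at least $t/2$ surviving worlds. Let $U$ be the set of these worlds. Then $\mathcal P^*(U)\ge1/4$.

Independently for each $w\in U$, let $V_w$ be a uniformly chosen layer of the column of $w$, and let $V$ be the union of these layers. By Lemma 2.3(b), $\mathrm{Pl}(U)\le\mathrm{Pl}(V)$. The expected number of worlds of $V$ in a given row is at most $t/k$. By (2), some choice puts at most $6t/k+2n$ worlds in every row. For that choice, $\mathcal P^*(V)\le6/k+2n/t+1/N=O(1/\gamma)$. ∎

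For this $\mathcal P$, the network with no edges is compatible with $\mathrm{Pl}_{\mathcal P}$, since every measure in $\mathcal P$ is positive and makes the variables independent. So even in this case, a number of coordinates polynomial in $n$ can force a distortion of $2^{n/2}$ divided by a polynomial in $n$. By Proposition 3.1, a single probability measure always achieves $2^{n/2}$.

## 7 CONCLUSION

I have determined, up to logarithmic factors, how accurately Halpern's vector construction can represent upper probabilities with $d\le N/2$ linear decomposable coordinates. In the worst case, nothing substantial is gained by allowing coordinates other than probability measures. Allowing an arbitrary monotone addition does not remove the polynomial loss.

The main question left open is whether mixing coordinates helps by more than logarithmic factors. At $d=N/2$, the exponent of the best worst-case distortion for general decomposable measures lies between $1/6$ and $1/4$. It would also be interesting to find the corresponding trade-off for Dempster–Shafer plausibility functions, which are upper probabilities of a special form.
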